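# Marginal Treatment Effects from a Binary Instrument When the Propensity Scores Lie on Curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** If covariates move the two treatment propensity scores of a binary instrument without modifying the marginal treatment effect (MTE), the MTE curve can be recovered by varying one score with the other held fixed. Common first stages rule this out, because they confine the pair of scores to finitely many curves. We ask when such curves are as informative as a continuous instrument. Suppose first that no monotone transformation of the scores makes the first stage additive in the instrument. We show that the MTE is then identified and, apart from one exactly characterized degeneracy, estimable at the continuous-instrument rate. Two curves can suffice. For smooth additive first stages with overlapping score ranges, we determine the minimax rate for every value of the instrument coefficients. One curve does not identify the MTE. For typical coefficients, two curves lose a power of the sample size, three lose a logarithmic factor, and four lose only a constant. A single estimator attains all these rates without knowing which case applies.

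## 1 Introduction

Covariates can serve an instrumental variable (IV) analysis in two ways. They can make the instrument valid, and they can change whom the instrument moves. With a binary instrument, the compliers at a covariate value are those whose unobserved resistance to treatment lies between two propensity scores. Their mean effect is the average of the marginal treatment effect (MTE) of Heckman and Vytlacil (2005) over that interval. Huber and Lee (2026) condition on this pair of scores to define informative conditional local average treatment effects (ICLATEs). When the covariates that move the scores do not modify the MTE, their Theorem 2 recovers the MTE by varying one score with the other held fixed. Their support assumption accordingly requires the pair to fill a two-dimensional region.

Many first stages do not produce such a region. As a running example, consider a training program offered at random at $k$ sites. Participation follows a probit model with a continuous covariate index and a site-specific coefficient on the offer. Within a site, one score is then a function of the other. The pairs lie on $k$ curves, and neither score can be varied continuously while the other is fixed. We ask how many curves are needed, and how they must be placed, for the offer to reveal the MTE as precisely as a continuous instrument would. For an MTE of smoothness $\beta$, the benchmark is $n^{-\beta/(2\beta+3)}$, the optimal rate for the derivative of a univariate regression of smoothness $\beta+1$ (Stone, 1980).

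We make three contributions. First, we show that the obstacle is additivity of the first stage. If no monotone transformation of the scores makes the effect of the instrument constant along each curve, the MTE is identified. The benchmark rate then holds uniformly if and only if a specific finite degeneracy is absent. Two curves can suffice even if they never cross.

Second, we find the minimax rate for smooth additive first stages with overlapping score ranges, for every vector of instrument coefficients. For typical coefficients in the example, the rate is $n^{-\beta/(2\beta+4)}$ with two sites, $(n/\log n)^{-\beta/(2\beta+3)}$ with three, and the benchmark with four or more.

Third, we show that one estimator attains the minimax rate in every case, with propensity scores estimated at the parametric rate.

Earlier work on this kind of problem concerns mainly identification. Brinch, Mogstad and Wiswall (2017) combine discrete instruments with functional restrictions on the MTE. Mogstad, Santos and Torgovitsky (2018) and Tan, Blanchet and Syrgkanis (2026) derive bounds. Caetano and Escanciano (2021) exploit covariate variation in the first stage under a completeness condition. Closest to our approach are Torgovitsky (2015) and D'Haultfœuille and Février (2015), who identify models with a continuous treatment by iterating the maps induced by a discrete instrument. The use of orbits, fixed points and irrationality conditions comes from that work. We know of no minimax rates for the MTE when the scores lie on curves.

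Our proofs draw on three other literatures. The estimator follows Donoho (1994) and Armstrong and Kolesár (2018). We reduce the additive case to periodic boxcar deconvolution, whose connection with Diophantine approximation was studied by Johnstone and Raimondo (2004) and, for several channels, by De Canditiis and Pensky (2006). The non-additive case rests on the principle that maps of a line either preserve a measure or contract (Sacksteder, 1965; Deroin, Kleptsyn and Navas, 2007; Malicet, 2017). Our maps stop at the endpoints of the score ranges, so we prove the required version directly, starting from a separation argument in the spirit of Sullivan (1976).

Section 2 gives the model, Section 3 treats identification, and Section 4 defines the estimator. Section 5 derives the rates, Section 6 specializes them to probit and logit models, and Section 7 concludes. All proofs are in the appendices.

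## 2 IV setting and notation

We observe $n$ independent copies of $(Y,D,Z,X)$. The treatment $D$ and instrument $Z$ are binary, $Y=Y(D)$, and the potential outcomes lie in $[0,1]$. Huber and Lee (2026) divide $X$ into covariates of interest and excluded covariates. We work within one cell of discrete covariates of interest and suppress them. Write
$$p(x)=\Pr(Z=1\mid X=x),\quad \pi(z,x)=\Pr(D=1\mid Z=z,X=x),\quad \mu(z,x)=E[Y\mid Z=z,X=x].$$

For $\beta>0$ and $b=\lceil\beta\rceil-1$, let $\|f\|_\beta$ be $\max_{j\le b}\|f^{(j)}\|_\infty$ plus the Hölder constant of order $\beta-b$ of $f^{(b)}$. Fix $\beta,B>0$, and set
$$\mathcal H=\{m:[0,1]\to\mathbb R:\ \|m\|_\beta\le B\},\qquad \kappa=\min(\beta,1),\qquad r_n=n^{-\beta/(2\beta+3)}.$$

**Assumption 1 (Conditional IV model).** *$D=I\{V\le\pi(Z,X)\}$, where $V$ is uniform on $[0,1]$ given $X$, and $(Y(0),Y(1),V)$ is independent of $Z$ given $X$. For some $\varepsilon>0$, $p$ and $\pi$ take values in $[\varepsilon,1-\varepsilon]$.*

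**Assumption 2 (Common MTE curve).** *$E[Y(1)-Y(0)\mid X,V=v]=m(v)$ for some $m\in\mathcal H$.*

**Assumption 3 (Curve support).** *There is a function $W$ of $X$, taking each value in $\{1,\dots,k\}$ with positive probability, such that $\pi(1,X)=T_W(\pi(0,X))$. Given $W=w$, the score $\pi(0,X)$ is supported on a compact interval $I_w$, where its density is bounded and bounded away from zero. On $I_w$, we have $\|T_w\|_{\beta+1}<\infty$, $T_w'>0$ and $T_w(t)>t$.*

Assumption 2 is Assumption 7 of Huber and Lee (2026) with smoothness added. It leaves $E[Y(0)\mid X,V]$ unrestricted. Assumption 3 replaces their support condition. We call the values of $W$ groups, and we write $\mathcal V=\bigcup_w\{I_w\cup T_w(I_w)\}$ for the set reached by either score.

Under these assumptions the conditional intention-to-treat effect is
$$\mu(1,X)-\mu(0,X)=\tau_m(X):=\int_{\pi(0,X)}^{\pi(1,X)}m(v)\,dv. \tag{2.1}$$
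The data therefore identify $\tau_{m,w}(t)=\int_t^{T_w(t)}m(v)\,dv$ for $t\in I_w$. Dividing by $T_w(t)-t$ gives the ICLATE along curve $w$. Differentiating gives
$$\tau_{m,w}'(t)=T_w'(t)\,m(T_w(t))-m(t). \tag{2.2}$$
Each such derivative involves two unknown values of $m$.

Let $\mathcal P$ contain all distributions that satisfy Assumptions 1 and 2 and share a given law of $(D,Z,X)$. The minimax risk at $v$ is
$$\mathcal R_n(v)=\inf_{\tilde m}\sup_{P\in\mathcal P}E_P|\tilde m-m(v)|.$$
Constants $c,C>0$, including those implicit in $\asymp$, may depend on that law and on the constants in the assumptions. They do not depend on $n$ or $v$.

## 3 Identification

A *link* is a continuous nondecreasing function $G$ on $[0,1]$, nonconstant on at least one $I_w$, such that for some constants $\gamma_1,\dots,\gamma_k$,
$$G(T_w(t))-G(t)=\gamma_w\qquad\text{for all }t\in I_w\text{ and all }w. \tag{3.1}$$
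A link makes the first stage additive, since $G(\pi(z,X))=G(\pi(0,X))+\gamma_Wz$. In the running example, the inverse normal distribution function is a link on $\mathcal V$.

**Proposition 1 (Identification).** *Let Assumptions 1 to 3 hold. If there is no link, then $m$ is identified on $\mathcal V$. If $m$ is only assumed integrable, it is identified almost everywhere on $\mathcal V$.*

The precision of estimation depends on how (2.2) connects the points of $\mathcal V$. At an endpoint of $I_w$, curve $w$ is available on one side only, so we distinguish the two sides $t^-$ and $t^+$ of each point $t$. For $a<b$, define the *segment*
$$\langle a,b\rangle=\{t^+:a\le t<b\}\cup\{t^-:a<t\le b\}.$$
Write $\langle I\rangle$ for the segment of an interval $I$, and let $\Omega=\bigcup_w\{\langle I_w\rangle\cup\langle T_w(I_w)\rangle\}$. The map $T_w$ sends $\langle I_w\rangle$ onto $\langle T_w(I_w)\rangle$, preserving sides.

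A *move* is one of the maps $T_w$ or $T_w^{-1}$, and a *chain* is a finite composition of moves. The *orbit* of $y\in\Omega$ is the set of its images under the chains defined at $y$. A finite orbit is *neutral* if every chain that fixes one of its points has derivative one there. For example, two curves that touch tangentially produce a neutral finite orbit if no other move is defined at the two scores of the contact point.

Links and finite orbits can be excluded by a simple check when the score ranges overlap.

**Assumption 4 (Overlapping score ranges).** *The intersection $\bigcap_wI_w$ is an interval $[v_0,v_1]$, and for all $w,w'$: (i) $T_w(v_0)\le v_1$; (ii) $T_w(T_{w'}(v_0))\le v_1$.*

In the running example, part (i) says that the index range shared by all sites is at least as long as the largest instrument coefficient. Part (ii) asks for twice that length.

**Proposition 2 (Curves that do not commute).** *Let Assumptions 3 and 4 hold with $k\ge2$. If $T_1\circ T_2$ and $T_2\circ T_1$ agree at only finitely many points of $[v_0,T_1(v_0)]$, there is no link. If they agree at no such point, there is also no finite orbit.*

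## 4 Estimation

The estimator is a weighted sum of transformed outcomes. It uses $\mathcal H$ but requires no knowledge of groups, links or orbits.

**Step 1 (Nuisance functions).** Let $N=\lfloor n/2\rfloor$. Estimate $p$ and $\pi$ from $(D_i,Z_i,X_i)$, $i>N$. For $i\le N$ and $f\in\mathcal H$, set
$$\hat\psi_i=\frac{Z_iY_i}{\hat p(X_i)}-\frac{(1-Z_i)Y_i}{1-\hat p(X_i)},\qquad \hat\tau_{f,i}=\int_{\hat\pi(0,X_i)}^{\hat\pi(1,X_i)}f(t)\,dt .$$

**Step 2 (Weights).** With $|u|$ the Euclidean norm, solve the convex problem
$$\hat\omega_v=\min_{u\in\mathbb R^N}\Big[\sup_{f\in\mathcal H}\Big\{f(v)-\sum_{i\le N}u_i\hat\tau_{f,i}\Big\}+|u|\Big]. \tag{4.1}$$
Let $\hat u$ be the minimizer of smallest norm, and put $\hat m(v)=\sum_{i\le N}\hat u_i\hat\psi_i$.

The first term of (4.1) is the worst-case approximation bias, and the second controls the standard deviation.

**Assumption 5 (First-step accuracy).** *The estimate $\hat p$ takes values in $[\varepsilon,1-\varepsilon]$ and $\hat\pi$ in $[0,1]$. For an independent draw of $X$,*
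$$E\Big[\{\hat p(X)-p(X)\}^2+\sum_{z=0}^1\{\hat\pi(z,X)-\pi(z,X)\}^2\Big]\le C/n .$$

This is the usual accuracy of a correctly specified parametric first step. Remark 1 below discusses nonparametric first steps.

## 5 Asymptotic theory

### 5.1 Optimality of the estimator

Write $\|\tau_m\|^2=E[\tau_m(X)^2]$, and define the modulus of continuity
$$\omega_v(\delta)=\sup\{m(v):m\in\mathcal H,\ \|\tau_m\|\le\delta\}.$$

**Theorem 1 (Minimax risk).** *Under Assumptions 1 to 3, uniformly in $v\in\mathcal V$,*
$$\mathcal R_n(v)\asymp\omega_v(n^{-1/2})\ge c\,r_n .$$
*If Assumption 5 also holds, then $\sup_{P\in\mathcal P}E_P|\hat m(v)-m(v)|\le C\,\mathcal R_n(v)$.*

Of Assumption 3, the lower bound uses only that each score has a bounded density. Two-dimensional support with bounded marginal densities therefore cannot improve on $r_n$ either. Theorem 1 adapts Donoho's (1994) argument to estimated scores. The main task is to evaluate the modulus.

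### 5.2 First stages without a link

**Theorem 2 (Non-additive first stages).** *Let Assumptions 1 to 3 hold, and suppose there is no link.*

*(i) If there is no neutral finite orbit, then for every continuous $m$,*
$$\sup_{v\in\mathcal V}|m(v)|\le C\max_w\sup_{t\in I_w}|\tau'_{m,w}(t)|, \tag{5.1}$$
*and $\mathcal R_n(v)\asymp r_n$ uniformly in $v\in\mathcal V$.*

*(ii) If there is a neutral finite orbit, then $\sup_{v\in\mathcal V}\mathcal R_n(v)\ge c\,n^{-\beta/(2\beta+3+2\kappa)}$.*

Along a chain $g$, equation (2.2) determines $m(v)-g'(v)m(g(v))$. The proof shows that, under the conditions of part (i), every point has a chain with $g'(v)<1/2$. The remaining unknown term can then be absorbed into the left side of (5.1).

*Remark 1.* Inequality (5.1) does not depend on Assumption 5. Suppose $X$ consists of $W$ and one continuous covariate, and let $\partial$ denote differentiation in the latter. Suppose $|\partial\pi(0,\cdot)|$ is bounded and bounded away from zero. Let $\partial\tau_m$ and $\partial\pi$ be estimated with uniform error $\delta\le1$, and $\pi$ with uniform error $\delta^{1/\kappa}$. Insert these estimates in
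$$\partial\tau_m=m(\pi(1,\cdot))\,\partial\pi(1,\cdot)-m(\pi(0,\cdot))\,\partial\pi(0,\cdot),$$
and choose $\tilde m\in\mathcal H$ to minimize the uniform discrepancy. The true $m$ leaves a discrepancy $O(\delta)$, so $\tau'_{\tilde m-m,w}=O(\delta)$. Then (5.1) gives $\sup_{\mathcal V}|\tilde m-m|=O(\delta)$.

### 5.3 First stages with a smooth link

Under Assumption 4(i), $\mathcal V$ is an interval. Call a link *smooth* if $\|G\|_{\beta+1}<\infty$ and $G'>0$ on $\mathcal V$. All $\gamma_w$ are then positive. Let $\alpha_w=\gamma_w/\gamma_1$, and define
$$\sigma_j^2=\sum_{w=2}^k\operatorname{dist}(j\alpha_w,\mathbb Z)^2,\qquad S(L)=\sum_{1\le j\le L}\frac{j^2}{\sigma_j^2},\qquad L_n=\min\{L\in\mathbb N:L^{2\beta}S(L)\ge n\},$$
with $1/0=\infty$. The number $\sigma_j$ measures how visible an oscillation of frequency $j$ is in the data.

**Theorem 3 (Additive first stages).** *Let Assumptions 1 to 3 and 4(i) hold, and suppose there is a smooth link. Then, uniformly in $v\in\mathcal V$,*
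$$\mathcal R_n(v)\asymp L_n^{-\beta}.$$
*If $k=1$, or if every $\alpha_w$ is rational, then $m(v)$ is not identified at any $v\in\mathcal V$. Otherwise $\mathcal R_n(v)\to0$.*

Theorem 3 places no restriction on the ratios $\alpha_w$. To evaluate the rate, let $k\ge2$, $d=k-1$ and $\alpha=(\alpha_2,\dots,\alpha_k)$. The vector $\alpha$ is *badly approximable* if $\inf_{j\ge1}j^{1/d}\sigma_j>0$. Define
$$r_{n,k}=\begin{cases}n^{-\beta/(2\beta+4)},&k=2,\\ (n/\log n)^{-\beta/(2\beta+3)},&k=3,\\ n^{-\beta/(2\beta+3)},&k\ge4.\end{cases}$$

**Theorem 4 (Number of groups).**

*(i) If $\alpha$ is badly approximable, then $L_n^{-\beta}\asymp r_{n,k}$.*

*(ii) If $\alpha$ is drawn from a distribution with a density, then $L_n^{-\beta}/r_{n,k}$ and its reciprocal are bounded in probability.*

*(iii) If $k\ge4$, then $L_n^{-\beta}\asymp r_n$ for Lebesgue almost every $\alpha$.*

The threshold at four groups has an interpretation, which the proofs do not use. On the link scale, an orbit consists of points $G(v)+\sum_wi_w\gamma_w$ with integer $i_w$ that lie in a bounded interval. It is a slab of $\mathbb Z^k$ and resembles $\mathbb Z^{k-1}$. The data measure differences across its edges, and the variance of an estimate built from such differences is an effective resistance (Barooah and Hespanha, 2007). In a lattice box with $L$ vertices, the resistance from center to boundary has order $L$, $\log L$ and $1$ in dimensions one, two and at least three. These factors multiply the usual variance $L^3/n$ at bandwidth $1/L$. The threshold thus corresponds to Pólya's theorem that lattice random walks become transient in dimension three (Doyle and Snell, 1984).

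*Remark 2.* The arithmetic of the coefficients matters only to the precision of the sample. Changing the scores by $O(n^{-1/2})$ changes $\|\tau_m\|$ by $O(n^{-1/2})$ uniformly over $\mathcal H$. By (B.1) below, this changes $\omega_v(n^{-1/2})$ by at most a constant factor.

*Remark 3.* One may replace $f(v)$ in (4.1) by the average of $f$ over an interval $[\pi',\pi'']\subset\mathcal V$. The proof of Theorem 1 then bounds the risk by $C\sup_{v\in\mathcal V}\omega_v(n^{-1/2})$. Our upper bounds therefore extend to the ICLATE implied at any such pair, including pairs on none of the curves. We do not claim that they are sharp for these averages.

## 6 Application to probit and logit first stages

Let $F$ be the normal or logistic distribution function and $\eta(X)$ a covariate index. Consider
$$\pi(z,X)=F\big(\eta(X)+z\{a_W+b_W\,\eta(X)\}\big),\qquad b_w>-1. \tag{6.1}$$
The running example has $b_w=0$ for all $w$. Let $\Gamma$ be the $k\times2$ matrix with rows $(a_w,b_w)$. No row is zero, because $T_w(t)>t$.

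**Proposition 3 (Classification).** *Let Assumptions 1 to 4 and (6.1) hold. If $\Gamma$ has rank two, then $\mathcal R_n(v)\asymp r_n$ on $\mathcal V$. If $\Gamma$ has rank one, Theorem 3 applies, with $\gamma_w=a_w$ when all $b_w$ vanish and $\gamma_w=|\log(1+b_w)|$ otherwise.*

Together with Theorem 3, this gives the minimax rate for every member of the family that satisfies the assumptions. Table 1 lists the main cases.

**Table 1: Minimax rate for the MTE at a point under (6.1)**

| Rank of $\Gamma$ | Groups | Rate |
|---|---|---|
| One | $k=1$ | not identified |
| One | $k=2$ | $n^{-\beta/(2\beta+4)}$ |
| One | $k=3$ | $(n/\log n)^{-\beta/(2\beta+3)}$ |
| One | $k\ge4$ | $n^{-\beta/(2\beta+3)}$ |
| Two | $k\ge2$ | $n^{-\beta/(2\beta+3)}$ |

*Notes:* The three middle rows refer to typical coefficients in the sense of Theorem 4.

## 7 Conclusion

Two-dimensional support of the propensity scores is needed neither to identify the MTE from a binary instrument nor to estimate it at the continuous-instrument rate. With overlapping score ranges, two groups suffice if their curves nowhere commute. With a smooth additive first stage and typical coefficients, four groups are necessary and sufficient.

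Two cases remain in which we have not evaluated the rate: first stages whose links are continuous but not smooth, and smooth links without Assumption 4(i). The estimator is rate optimal there too, by Theorem 1. All our results concern rates, and the constants can be large when the curves nearly coincide.

# Appendices

## A Proofs of the identification results

**Proof of Proposition 1.** Let $m$ be the difference of two integrable MTE curves compatible with the same data. Then $\tau_{m,w}=0$ on $I_w$, so (2.2) gives $T_w'(t)|m(T_w(t))|=|m(t)|$ almost everywhere. Hence $G(t)=\int_0^t|m|$ satisfies (3.1). Since there is no link, $G$ is constant on every $I_w$, and by (3.1) on every $T_w(I_w)$. Thus $m=0$ almost everywhere on $\mathcal V$, and everywhere on $\mathcal V$ if $m$ is continuous. $\square$

**Proof of Proposition 2.** Let $G$ be nondecreasing and satisfy (3.1). Put $J=[v_0,T_1(v_0)]$, $g_1=T_1\circ T_2$ and $g_2=T_2\circ T_1$. By Assumption 4, both maps are defined on $J$, and there
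$$G\circ g_1=G+\gamma_1+\gamma_2=G\circ g_2 .$$
Suppose $g_1<g_2$ at some point of $J$. For $t<t'$ near that point, $g_1(t')\le g_2(t)$, so the display gives $G(t')\le G(t)$. The case $g_1>g_2$ is symmetric. Thus $G$ is locally constant on $J$ wherever $g_1\ne g_2$. It is therefore constant on $J$ if $g_1$ and $g_2$ never agree, or if they agree at finitely many points and $G$ is continuous.

In either case $\gamma_1=0$, so $G$ is constant on $[t,T_1(t)]$ for each $t\in I_1$. Since $T_1(t)-t$ is bounded away from zero, $G$ is constant on $I_1$. As $I_1$ contains $v_0$ and $T_w(v_0)$, every $\gamma_w$ is zero, and the same argument makes $G$ constant on every $I_w$.

This excludes links. Under the second hypothesis it also excludes a finite orbit $O$, because $G(t)=\#(O\cap\langle0,t\rangle)$ would satisfy (3.1) and be nonconstant on some $I_w$. $\square$

## B Proofs for Sections 5 and 6

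Scaling $m$ shows that
$$\omega_v(a\delta)\le a\,\omega_v(\delta)\qquad\text{for }a\ge1. \tag{B.1}$$
In lower bounds for $\omega_v(n^{-1/2})$ it therefore suffices to exhibit $m$ with $\|m\|_\beta\le C$ and $\|\tau_m\|\le Cn^{-1/2}$. Assumption 3 and the chain rule give, for $m\in\mathcal H$,
$$\|\tau_m\|^2\asymp\sum_w\|\tau_{m,w}\|^2_{L^2(I_w)},\qquad \|\tau_{m,w}\|_{\beta+1}\le C. \tag{B.2}$$

### B.1 Preliminary lemmas

**Lemma B.1 (Interpolation).** *On a fixed compact interval $I$, suppose $\|f\|_{\beta+1}\le C$ and $\|f\|_{L^2(I)}\le Cn^{-1/2}$. Then $\|f'\|_\infty\le C'r_n$.*

**Lemma B.2 (Contraction).** *Under Assumption 3, suppose there is no link and no neutral finite orbit. Then every $y\in\Omega$ has a chain $g$ with $g'(y)<1/2$.*

Both lemmas are proved in Section B.3.

### B.2 Proofs of the main results

**Proof of Theorem 1.**

*Lower bound.* Since $\mathcal H$ is compact in the uniform norm, some $m_0$ attains $\omega_v(n^{-1/2})$. Let $m=c_0m_0$ with $0<c_0\le\min\{1,1/(2B)\}$. Under $P_1$, let the potential outcomes be Bernoulli given $(X,V,Z)$, with means
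$$E[Y(0)\mid X,V,Z]=\tfrac12-m(V)I\{V\le\pi(0,X)\},$$
$$E[Y(1)\mid X,V,Z]=\tfrac12+m(V)I\{V>\pi(0,X)\}.$$
Define $P_0$ in the same way with $m=0$. Both belong to $\mathcal P$, with MTE curves $m$ and $0$.

The observed laws differ only when $Z=D=1$. There the conditional mean of $Y$ is $1/2+\tau_m(X)/\pi(1,X)$ under $P_1$ and $1/2$ under $P_0$. The chi-squared divergence for one observation is thus
$$4E\{p(X)\tau_m(X)^2/\pi(1,X)\}\le 4c_0^2/(\varepsilon n).$$
For $n$ observations it is at most $\exp(4c_0^2/\varepsilon)-1$. For small $c_0$ the total variation distance is therefore at most $1/2$. The two risks of any estimator then sum to at least $m(v)/2$, so $\mathcal R_n(v)\ge c\,\omega_v(n^{-1/2})$.

Next let $\phi$ be smooth and compactly supported with $\phi'(0)=1$. Take $m(t)=h^\beta\phi'((t-v)/h)$ with $h=n^{-1/(2\beta+3)}$. Then $\|m\|_\beta\le C$ and $m(v)=r_n$. Since both scores have bounded densities, $\|\tau_m\|^2\le Ch^{2\beta+3}=C/n$. Hence $\omega_v(n^{-1/2})\ge cr_n$.

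*Upper bound.* The function $f(v)-\sum_iu_i\hat\tau_{f,i}+|u|$ is continuous, convex in $u$, and affine in $f$ on the compact convex set $\mathcal H$. Sion's (1958) minimax theorem allows the minimum and supremum in (4.1) to be exchanged, which gives
$$\hat\omega_v=\sup\Big\{f(v):f\in\mathcal H,\ \sum_{i\le N}\hat\tau_{f,i}^2\le1\Big\}\le B. \tag{B.3}$$

Let $\mathcal F$ be generated by the first-step sample and $X_1,\dots,X_N$, and define $e\ge0$ by
$$e^2=\sum_{i\le N}\Big(|\hat p(X_i)-p(X_i)|+\sum_z|\hat\pi(z,X_i)-\pi(z,X_i)|\Big)^2 .$$
Assumption 5 gives $E[e^2]\le C$. By (2.1), the vector with entries $E[\hat\psi_i\mid\mathcal F]-\hat\tau_{m,i}$ has norm at most $Ce$. Given $\mathcal F$, the weights are fixed and the $\hat\psi_i$ are independent and bounded. Thus
$$\sum_i\hat u_i\{\hat\psi_i-E[\hat\psi_i\mid\mathcal F]\}=|\hat u|\,\xi,\qquad E[\xi^2]\le C.$$
Since $\mathcal H$ is symmetric, the supremum in (4.1) bounds $|m(v)-\sum_i\hat u_i\hat\tau_{m,i}|$. Therefore
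$$|\hat m(v)-m(v)|\le\hat\omega_v\,(1+Ce+|\xi|). \tag{B.4}$$

Divide each $I_w$ into $\lceil\sqrt n\rceil$ equal bins, and classify observations by group and by the bin of $\pi(0,X_i)$. Let $\mathcal E$ be the event that every class contains at least half its expected number of the first $N$ observations. Chernoff's bound gives $\Pr(\mathcal E^c)\le C\sqrt n\exp(-c\sqrt n)$. By (B.2), $\tau_f$ varies by at most $Cn^{-1/2}$ within a class. On $\mathcal E$ we thus have, for all $f\in\mathcal H$,
$$\|\tau_f\|^2\le\frac Cn\Big(1+\sum_{i\le N}\tau_f(X_i)^2\Big).$$
Any $f$ feasible in (B.3) satisfies $\sum_i\tau_f(X_i)^2\le(1+Be)^2$. By (B.1), it follows that $\hat\omega_v\le C(1+e)\,\omega_v(n^{-1/2})$ on $\mathcal E$.

Taking expectations in (B.4) and applying Cauchy–Schwarz gives
$$E|\hat m(v)-m(v)|\le C\omega_v(n^{-1/2})+C\Pr(\mathcal E^c)^{1/2}\le C'\omega_v(n^{-1/2}).$$
The choice $\hat p=p$, $\hat\pi=\pi$ is permitted in the definition of $\mathcal R_n(v)$, so this also bounds the minimax risk. $\square$

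**Proof of Theorem 2.**

(i) Give $\Omega$ the topology generated by segments. It is compact. Indeed, in any cover by segments, the sides of a point $t\in\mathcal V$ are covered by at most two members. These cover all of $\Omega$ over an ordinary neighborhood of $t$, and the Heine–Borel theorem applies.

The domain of a chain is a segment, and its derivative is continuous. By Lemma B.2, finitely many segments therefore cover $\Omega$, each with a chain $g$ satisfying $g'<1/2$ on it. Let $\delta$ be the maximum on the right side of (5.1). Applying (2.2) to each move of these finitely many chains gives
$$|m(v)-g'(v)m(g(v))|\le C\delta$$
on the corresponding segment. Hence $\sup_{\mathcal V}|m|\le\frac12\sup_{\mathcal V}|m|+C\delta$, which is (5.1).

If $m\in\mathcal H$ and $\|\tau_m\|\le n^{-1/2}$, then (B.2) and Lemma B.1 give $\delta\le Cr_n$. Thus $\omega_v(n^{-1/2})\le Cr_n$, and Theorem 1 applies.

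(ii) All points of an orbit have the same side. Suppose the neutral orbit is $\{t_1^+,\dots,t_q^+\}$; the other side is symmetric. Let $\lambda_i=g'(t_1)$ for a chain $g$ that sends $t_1^+$ to $t_i^+$. By neutrality, $\lambda_i$ does not depend on the chain. Take a nonzero smooth $\phi$ supported in $(0,1)$, and set
$$M(t)=h^{\beta+1}\sum_{i=1}^q\phi\Big(\frac{t-t_i}{h\lambda_i}\Big),\qquad m=M'.$$
For small $h$ the summands have disjoint supports in $\mathcal V$. Moreover $\|m\|_\beta\le C$ and $\sup_{\mathcal V}|m|\ge ch^\beta$.

For small $h$, the function $\tau_{m,w}=M\circ T_w-M$ vanishes except within distance $Ch$ of those $t_i$ with $t_i^+\in\langle I_w\rangle$. For such $i$, we have $T_w(t_i)=t_j$ for some $j$, with $\lambda_j=T_w'(t_i)\lambda_i$. Since $T_w'$ is Hölder of order $\kappa$,
$$\frac{T_w(t)-t_j}{h\lambda_j}=\frac{t-t_i}{h\lambda_i}+O(h^\kappa)\qquad\text{for }|t-t_i|\le Ch.$$
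Thus $|\tau_{m,w}|\le Ch^{\beta+1+\kappa}$ and $\|\tau_m\|^2\le Ch^{2\beta+3+2\kappa}$. Choose $h$ to be a small multiple of $n^{-1/(2\beta+3+2\kappa)}$ and apply Theorem 1. $\square$

**Proof of Theorem 3.** Normalize $G$ so that $G(v_0)=0$ and $\gamma_1=1$. Then $\gamma_w=\alpha_w$. Put $\ell=\max_w\alpha_w\ge1$ and $L=L_n$. The $\sigma_j$ are bounded, so $S(j)\ge cj^3$ for all $j\geq1$. This implies $L\le Cn^{1/(2\beta+3)}$, and hence $r_n\le CL^{-\beta}$.

*Upper bound.* Let $m\in\mathcal H$ with $\|\tau_m\|\le n^{-1/2}$, and define $H$ by $H(G(v))=\int_0^vm$. By Assumption 4(i), $H$ is defined on an interval containing $[0,\ell+\alpha_w]$ for every $w$, and $\|H\|_{\beta+1}\le C$. By (B.2),
$$\|H(\cdot+\alpha_w)-H\|_{L^2[0,\ell]}\le Cn^{-1/2}\qquad\text{for all }w. \tag{B.5}$$

Choose a smooth $\chi$ supported in $(0,2)$ with $\sum_{i\in\mathbb Z}\chi(t+i)=1$. Then $\bar H(t)=\sum_i\chi(t+i)H(t+i)$ has period one and $\|\bar H\|_{\beta+1}\le C$. For $t\in[0,\ell+1]$,
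$$\bar H(t)-H(t)=\sum_i\chi(t+i)\{H(t+i)-H(t)\}.$$
Each difference with a nonzero coefficient telescopes into at most $\ell+1$ unit increments of $H$ based in $[0,\ell]$. Hence (B.5) with $w=1$, followed by Lemma B.1, gives
$$\|\bar H-H\|_{L^2[0,\ell+1]}\le Cn^{-1/2},\qquad \sup_{[0,\ell+1]}|\bar H'-H'|\le Cr_n. \tag{B.6}$$

By (B.5) and (B.6), $\|\bar H(\cdot+\alpha_w)-\bar H\|_{L^2[0,1]}\le Cn^{-1/2}$ for every $w$. Let $c_j$ be the Fourier coefficients of $\bar H$. Since $|e^{2\pi\mathrm it}-1|\asymp\operatorname{dist}(t,\mathbb Z)$, Parseval's identity gives
$$\sum_{j\ne0}\sigma_{|j|}^2|c_j|^2\le C/n .$$

Let $\zeta:\mathbb R\to[0,1]$ be smooth, even, supported in $(-1,1)$, and equal to one near zero. The function
$$\sum_j\zeta(j/L)\,2\pi\mathrm ij\,c_j\,e^{2\pi\mathrm ijt}$$
is the convolution of $\bar H'$, at bandwidth $1/L$, with a Schwartz kernel that integrates to one and has vanishing moments of all positive orders. It is therefore within $CL^{-\beta}$ of $\bar H'$. It vanishes if $L=1$. If $L\ge2$, Cauchy–Schwarz and the minimality of $L$ bound it by
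$$C\{S(L-1)/n\}^{1/2}\le C(L-1)^{-\beta}\le C'L^{-\beta}.$$
With (B.6), this gives $|m|\le CL^{-\beta}$ on $[v_0,\max_wT_w(v_0)]$.

Any point of $I_w\cup T_w(I_w)$ is carried into $[v_0,T_w(v_0)]$ by a bounded number of applications of $T_w$ or of $T_w^{-1}$. By (B.2) and Lemma B.1, $|\tau'_{m,w}|\le Cr_n$. Equation (2.2) therefore extends the bound $|m|\le CL^{-\beta}$ to all of $\mathcal V$.

*Lower bound.* If $S(L)<\infty$, put $q_j=j^2/\{\sigma_j^2S(L)\}$ for $j\le L$. If $S(L)=\infty$, minimality of $L$ gives $\sigma_L=0$; then put $q_L=1$ and $q_j=0$ for $j<L$. In both cases the $q_j$ are nonnegative and sum to one. Define
$$H(t)=L^{-\beta}\sum_{j\le L}\frac{q_j}{2\pi j}\sin\{2\pi j(t-G(v))\}.$$
Then $\|H\|_{\beta+1}\le C$ and $H'(G(v))=L^{-\beta}$. By Parseval's identity,
$$\sum_w\|H(\cdot+\alpha_w)-H\|^2_{L^2[0,1]}\le CL^{-2\beta}\sum_{j\le L}\frac{q_j^2\sigma_j^2}{j^2}=\frac{C}{L^{2\beta}S(L)}\le\frac Cn .$$
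Let $m=(H\circ G)'$ on $\mathcal V$, extended to $[0,1]$ by its Taylor polynomials of degree $\lceil\beta\rceil-1$ at the endpoints. Then $\|m\|_\beta\le C$, $m(v)\ge cL^{-\beta}$ and, by periodicity, $\|\tau_m\|\le Cn^{-1/2}$. Hence $\omega_v(n^{-1/2})\asymp L^{-\beta}$, and Theorem 1 gives the rate.

If $k=1$ or all $\alpha_w$ are rational, some $\sigma_j$ is zero. A single sine of that frequency yields $m$ with $\tau_m=0$ and $m(v)\ne0$. The corresponding $P_0$ and $P_1$ from the proof of Theorem 1 are observationally equivalent. Otherwise $S$ is finite everywhere, and $L_n\to\infty$. $\square$

**Proof of Theorem 4.** Note that $\sigma_j$ is the distance from $j\alpha$ to zero on the torus $\mathbb R^d/\mathbb Z^d$. For real $L\ge1$, put
$$\nu(L,r)=\#\{1\le j\le L:\sigma_j\le r\},\qquad U(L)=\sum_{1\le j\le L}\sigma_j^{-2}=\int_0^\infty2r^{-3}\nu(L,r)\,dr .$$
Let $\bar U(L)$ equal $L^2$ for $d=1$, $L(1+\log L)$ for $d=2$, and $L$ for $d\ge3$.

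For $r\le1$, divide the torus into at most $Cr^{-d}$ cubes of diameter at most $r$. One cube contains at least $cLr^d$ of the points $j\alpha$, $0\le j\le L$. Subtracting the point with the smallest index gives $\nu(L,r)\ge cLr^d-1$. Integrating over $C'L^{-1/d}\le r\le1$ yields, for every $\alpha$ and all large $L$,
$$U(L)\ge c_1\bar U(L), \tag{B.7}$$
where $c_1$ depends only on $d$. For $0<\delta<1$ and $L\ge1/\delta$, we also have
$$\delta^2L^2\{U(L)-U(\delta L)\}\le S(L)\le L^2U(L),\qquad \bar U(\delta L)\le\delta\bar U(L). \tag{B.8}$$

Fix $C_1>c_1$ and $\delta=c_1/(2C_1)$. If $L$ is large and $U\le C_1\bar U$ at both $L$ and $\delta L$, then (B.7) and (B.8) give
$$\tfrac12c_1\delta^2L^2\bar U(L)\le S(L)\le C_1L^2\bar U(L). \tag{B.9}$$
Let $\bar L_n$ solve $L^{2\beta+2}\bar U(L)=n$, so that $\bar L_n^{-\beta}\asymp r_{n,k}$. If (B.9) holds at a small and a large multiple of $\bar L_n$, with the multiples chosen in terms of $C_1$, then $L_n\asymp\bar L_n$. It remains to bound $U/\bar U$ from above.

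(i) The points $j\alpha$, $0\le j\le L$, are separated by at least $cL^{-1/d}$. Thus $\nu(L,r)=0$ for $r<cL^{-1/d}$, and a volume comparison gives $\nu(L,r)\le CL\min(r^d,1)$ for larger $r$. Integration gives $U\le C\bar U$.

(ii) Let $\alpha$ be uniform on the torus. Then so is each $j\alpha$. For $0<a<1$,
$$\Pr\Big(\min_{j\le L}\sigma_j<aL^{-1/d}\Big)\le Ca^d,$$
$$E\sum_{j\le L}\sigma_j^{-2}I\{\sigma_j\ge aL^{-1/d}\}\le CL\int_{aL^{-1/d}}^{\sqrt d}r^{d-3}\,dr\le C_a\bar U(L).$$
By Markov's inequality, $U(L)/\bar U(L)$ is bounded in probability uniformly in $L$. This property passes to every absolutely continuous law. For each $n$, the preceding argument uses the bound at only four values of $L$, which proves the claim.

(iii) Schmidt (1964) shows that, for almost every $\alpha$, the number of $j\le L$ with $j\alpha$ in a box of the torus differs from $L$ times its volume by $O((\log L)^{d+2})$, uniformly over boxes. Thus $\nu(L,r)\le CLr^d+C(\log L)^{d+2}$ for $L\geq2$. Since $d\ge3$, the Borel–Cantelli lemma also gives $\sigma_j\ge cj^{-2/5}$ for almost every $\alpha$. Integration yields $U(L)\le CL+CL^{4/5}(\log L)^{d+2}=O(L)$. $\square$

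**Proof of Proposition 3.** On the scale $F^{-1}$, the map $T_w$ is $t\mapsto a_w+(1+b_w)t$. The two compositions of the maps for groups $w$ and $w'$ differ by the constant $b_wa_{w'}-b_{w'}a_w$. If $\Gamma$ has rank two, this constant is nonzero for some pair, and Proposition 2 and Theorem 2(i) apply.

Suppose the rank is one. If all $b_w$ vanish, $G=F^{-1}$ is a smooth link on $\mathcal V$. Otherwise $a_w=-b_wt_0$ for a common $t_0$, and map $w$ multiplies $t-t_0$ by $1+b_w$. We have $b_w(t-t_0)>0$ on $F^{-1}(I_w)$, and these intervals intersect. They and their images therefore lie on one side of $t_0$. With the sign that makes it increasing, $G=\pm\log|F^{-1}-t_0|$ is a smooth link on $\mathcal V$, with $\gamma_w=|\log(1+b_w)|$. In both cases $G$ extends to $[0,1]$ by constants. $\square$

### B.3 Proofs of the preliminary lemmas

**Proof of Lemma B.1.** Let $J\subset I$ be an interval of length $h$ containing $t$, and let $P$ be the Taylor polynomial of $f$ at $t$ of degree $\lceil\beta\rceil$. Then $|f-P|\le Ch^{\beta+1}$ on $J$. Equivalence of norms on polynomials of fixed degree gives
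$$|f'(t)|=|P'(t)|\le Ch^{-3/2}\|P\|_{L^2(J)}\le C(h^{-3/2}n^{-1/2}+h^\beta).$$
Take $h=|I|\,n^{-1/(2\beta+3)}$. $\square$

**Proof of Lemma B.2.** Let $\rho(y)=\inf_gg'(y)$, where $g$ ranges over the chains defined at $y$. Composing chains shows that $\rho(y)=g'(y)\rho(g(y))$. Chains are homeomorphisms between open subsets of $\Omega$, so the interior of $\{\rho=0\}$ is a union of orbits. Its complement $K$ in $\Omega$ is closed and is also a union of orbits. We suppose that $K$ is nonempty and derive a contradiction.

*Step 1: $K$ contains no finite orbit.* By hypothesis, a finite orbit has a point $y$ fixed by a chain $g$ with $g'(y)\ne1$. After inverting $g$ if necessary, $g'(y)<1$. Then $g$ maps a short segment with endpoint $y$ into itself, with derivative bounded by a constant below one. Iterating $g$ shows that $\rho=0$ on this segment, so $y\notin K$.

*Step 2: weighted moves with more outflow than inflow on $K$.* Let $\mathcal S$ be the linear span of the indicators of segments in $\Omega$. Let $\mathcal N\subset\mathcal S$ be spanned by the functions $1_A-1_{s(A)}$, where $s$ is a move and $A$ is a segment in its domain. We claim that some element of $\mathcal N$ is strictly positive on $K$.

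Suppose not. Since $\mathcal N$ is a linear space, $\max_Kf\ge0$ for all $f\in\mathcal N$. The Hahn–Banach theorem then gives a linear functional $\Lambda$ on $\mathcal S$ that vanishes on $\mathcal N$ and satisfies
$$\min_Kf\le\Lambda f\le\max_Kf .$$
The function $G(t)=\Lambda1_{\Omega\cap\langle0,t\rangle}$ is nondecreasing. It satisfies (3.1) because $\Lambda$ vanishes on $\mathcal N$. Since $\Lambda1_\Omega=1$, it is nonconstant on some $I_w$ or $T_w(I_w)$, and hence on some $I_w$. As there is no link, $G$ is discontinuous.

Assign to $t^+$ the right jump of $G$ at $t$, and to $t^-$ the left jump. The jump at $y$ equals the infimum of $\Lambda1_{A\cap\Omega}$ over segments $A$ containing $y$. It vanishes outside the closed set $K$ and is constant along orbits. The jumps sum to at most one, so a positive jump yields a finite orbit in $K$. This contradicts Step 1 and proves the claim.

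Replacing $(s,A)$ by $(s^{-1},s(A))$ reverses the sign of $1_A-1_{s(A)}$. We thus obtain finitely many moves $s_i$, segments $A_i$ and weights $a_i>0$ such that
$$\mathrm{out}=\sum_ia_i1_{A_i}\quad\text{exceeds}\quad\mathrm{in}=\sum_ia_i1_{s_i(A_i)}\quad\text{on }K.$$
Let $\mathcal T$ be the finite set of endpoints of the $A_i$ and $s_i(A_i)$. Call the segment between two consecutive points of $\mathcal T$ a *cell*. Let $K^*\supset K$ be the union of the cells on which $\mathrm{out}>\mathrm{in}$. There are finitely many cells, so for some $\theta\in(0,1)$,
$$\mathrm{in}\le\theta\,\mathrm{out}\qquad\text{on }K^*. \tag{B.10}$$

*Step 3: a random walk that shrinks segments.* Start a walk at $y_0\in K$. From $y$, it chooses $i$ with probability $a_i1_{A_i}(y)/\mathrm{out}(y)$ and goes to $s_i(y)$. The walk stays in $K$.

An *itinerary* of length $j$ is a sequence $\iota=(Q_0,i_1,Q_1,\dots,Q_{j-1},i_j)$ of cells and indices with $Q_{l-1}\subset A_{i_l}\cap K^*$ for each $l$. Its chain and weight are
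$$g_\iota=s_{i_j}\circ\dots\circ s_{i_1},\qquad p_\iota=\prod_{l=1}^j\frac{a_{i_l}}{\mathrm{out}(Q_{l-1})}.$$
Let $J_\iota$ be the set of starting points that visit $Q_0,\dots,Q_{j-1}$ in turn under these moves. It is a segment or empty. Put $R_\iota=g_\iota(J_\iota)$. The walk follows $\iota$ with probability $p_\iota I\{y_0\in J_\iota\}$.

Let $f_0=1$, and let $f_j=\sum_\iota p_\iota1_{R_\iota}$, summed over itineraries of length $j$. Appending one cell and one move gives
$$f_{j+1}(y)=\sum_{i:\ y\in s_i(A_i\cap K^*)}a_i\,\frac{f_j(s_i^{-1}(y))}{\mathrm{out}(s_i^{-1}(y))}.$$
If $f_j\le C\theta^j\,\mathrm{out}$ on $K^*$, then $f_{j+1}\le C\theta^j\,\mathrm{in}$ everywhere. By (B.10), $f_{j+1}\le C\theta^{j+1}\,\mathrm{out}$ on $K^*$. Induction therefore gives $f_j\le C'\theta^j$ on $\Omega$.

Write $g_j$, $J_j$ and $R_j$ for the objects attached to the random itinerary of length $j$. We have shown that
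$$\Pr(y\in R_j)\le f_j(y)\le C'\theta^j\qquad\text{for every }y\in\Omega. \tag{B.11}$$

If $R_j$ lies in one cell, then $J_{j+1}=J_j$. Otherwise $R_j$ contains $t^+$ for some $t\in\mathcal T$. By (B.11) and the Borel–Cantelli lemma, the second case occurs only finitely often almost surely. The decreasing segments $J_j$ are thus eventually equal to a single segment $J$ containing $y_0$.

Integrating (B.11) over $y=t^+$ bounds the expected length of $R_j$ by $C'\theta^j$. By Jensen's inequality, $\sum_j|R_j|^\kappa<\infty$ almost surely. Fix a path with both properties.

The logarithms of the derivatives of all moves are Hölder of order $\kappa$, and $g_l(J)\subset R_l$ for every $l$. The chain rule gives
$$\sup_{j}\ \sup_{y,y'\in J}|\log g_j'(y)-\log g_j'(y')|\le C\Big(1+\sum_{l\ge1}|R_l|^\kappa\Big)<\infty .$$
By the mean value theorem, $g_j'$ is at most $|R_j|/|J|$ somewhere on $J$, and this ratio tends to zero. Hence $g_j'\to0$ throughout $J$. So $\rho=0$ on a neighborhood of $y_0$, which contradicts $y_0\in K$.

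Thus $K$ is empty, and $\rho=0$ on all of $\Omega$. $\square$
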